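# Packing Prescribed Convex Polygons via Quadratic Decomposable Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schramm's convex packing theorem realizes a planar triangulation by touching convex sets of prescribed shapes. Its proof is not algorithmic. For polygons other than rectangles, and already for homothetic triangles, it has been open whether the packing can be found in polynomial time. We show that, for arbitrary convex polygons, the packing is the solution of one convex quadratic program. The program is the conic dual of a sum of squared Lovász extensions, of the type that Li, He and Milenkovic used for learning on hypergraphs. The scale variable of each cone becomes the size of a polygon, and its square measures area. Two area bounds determine the optimal value and force every optimal solution to be a packing. We obtain an exact polynomial-time algorithm, uniqueness of the packing, and a new proof of its existence.

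## 1 Introduction

Given a convex set $K\subset\mathbb R^2$, a *homothet* of $K$ is a set $c+\phi K$ with $c\in\mathbb R^2$ and $\phi\ge0$. A *contact representation* of a graph assigns sets with disjoint interiors to the vertices, so that two sets touch exactly when their vertices are adjacent. Koebe [1] proved that every planar graph has such a representation by discs. Schramm [2] showed that one may prescribe a convex *prototype* $K_v$ for each vertex $v$ and use a homothet of it. If the prototypes have corners, some homothets may shrink to points and additional contacts may appear. He also proved uniqueness theorems, under hypotheses that polygons do not satisfy [3].

Computing these representations is well understood for two shapes. For discs, Colin de Verdière [4] found a convex variational principle, and Mohar [5] gave a polynomial-time approximation algorithm. For squares, Schramm [6] and Cannon et al. [7] characterized the tiling by extremal length, which leads to a convex quadratic program (see [8]).

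Less is known for other shapes. Gonçalves et al. [9] deduced from [2] that 4-connected triangulations have contact representations by homothetic triangles. Schrezenmaier [10] gave a second proof, by flips of Schnyder woods. Felsner et al. treated pentagons [11] and equiangular polygons [12]. Following Felsner's approach to triangles and squares, they guess a combinatorial structure, solve a linear system, and revise the guess if the solution has negative entries. The procedure works well in experiments, but they leave its termination open. To the best of our knowledge, no polynomial-time algorithm is known for triangles, pentagons or general polygons.

Here, we give such an algorithm for *all* convex polygons. The idea comes from quadratic decomposable submodular function minimization (QDSFM). Li, He and Milenkovic [13] dualize each squared Lovász extension by a cone
$$C=\{(y,\phi):\ \phi\ge0,\ y\in\phi B\}$$
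over a base polytope $B$, at a cost proportional to $\phi^2$. We read $\phi$ as the size of a polygon and the cost as its area. The vector $y$ distributes the sides of the polygon among the gaps around it.

We make three contributions. First, we formulate a QDSFM-type problem whose conic dual minimizes the total area of polygons and gaps, with no combinatorial structure to be guessed. Second, we prove one area bound for each of the two problems. The bounds meet, and their equality case shows that the optimal dual solutions are exactly the packings. Third, we deduce that the packing is unique and can be computed exactly in polynomial time. Schramm's theorem is not used. All proofs are in the Supplement.

## 2 Notation and Problem Formulation

We write $[a,b]=a_1b_2-a_2b_1$, use $|S|$ for area, and abbreviate counterclockwise to ccw. The *signed area* of a closed polygonal curve with consecutive edge vectors $a_1,a_2,\dots$ is $\frac12\sum_{i<j}[a_i,a_j]$. It equals the integral of the winding number of the curve. The *side vectors* of a convex polygon are oriented ccw, so that the side $e$ maximizes $x\mapsto[x,e]$ over the polygon.

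Let $G$ be a simple plane triangulation with outer vertices $o_1,o_2,o_3$ in ccw order, and let $V\neq\emptyset$ be its set of inner vertices. The letter $F$ denotes a bounded face, and $F=(v,u,w)$ lists its vertices in ccw order. Each $v\in V$ has a convex polygon $K_v$ with area $A_v>0$ and set of side vectors $E_v$.

The container is a triangle $\Delta$ with sides $P_{o_1},P_{o_2},P_{o_3}$ in ccw order. For an outer vertex $o$ we put $E_o=\{e_o\}$, where $e_o$ is the side $P_o$ oriented *clockwise* around $\Delta$.

A *packing* consists of homothets $P_v=c_v+\phi_vK_v$ for $v\in V$, and a contact point $z_{uv}\in P_u\cap P_v$ for every edge $uv$ of $G$, subject to three conditions.

- **(P1)** The sets $P_v$ lie in $\Delta$ and have disjoint interiors.
- **(P2)** The boundary of $P_v$, traversed once ccw, is cut into possibly trivial arcs $\gamma_{vF}$, in the ccw order of the faces around $v$. For $F=(v,u,w)$, the arc runs from $z_{vu}$ to $z_{vw}$. The same holds for each side $P_o$, traversed along $e_o$.
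- **(P3)** For $F=(v,u,w)$, the triangle $T_F=(z_{vu},z_{uw},z_{wv})$ is ccw or degenerate, and it contains the three arcs of $F$.

Conditions (P2) and (P3) say that the packing is arranged like the drawing of $G$, with one gap for each face. As in [2], we allow $\phi_v=0$. The *packing problem* is to compute a packing from $G$, $\Delta$ and the prototypes.

To describe gaps, fix vectors $u_1,\dots,u_m$ with $[u_i,u_j]>0$ for $i<j$, such that every side of $\Delta$ and of every prototype is parallel to one of them. Put $u_{j+m}=-u_j$, and define
$$Z=\Big\{s\in\mathbb R^m:\sum_js_ju_j=0\Big\},\qquad q(s)=-\frac12\sum_{i<j}s_is_j[u_i,u_j].\tag{1}$$
Thus $-q(s)$ is the signed area of the closed curve whose edges $s_ju_j$ are sorted by direction *modulo $\pi$*. Inserting further directions with $s_j=0$ does not change $q$.

A *hedgehog* is an odd continuous function $h:\mathbb R^2\to\mathbb R$ that is linear on each cone spanned by $u_j,u_{j+1}$. We identify it with $(h(u_j))_{j\le m}\in\mathbb R^m$. On the $j$th cone, $h=[p_j,\cdot\,]$ for a point $p_j$. We have $p_m=p_0$ and $p_j-p_{j-1}=s_ju_j$ for some $s\in Z$, and we write $s=Lh$. These functions are polygonal versions of the projective hedgehogs of [14, 15].

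## 3 Applications

The following special cases have been studied separately.

***Homothetic triangles.*** Take $K_v=K$ for one triangle $K$, and $\Delta=-K$. Then $\Delta$ is the gap between three translates of $K$, which represent the outer vertices. This case underlies the theorem that every planar graph is an intersection graph of homothetic triangles [9].

***Pentagons and polygons with many sides.*** Here the aim is to represent all planar graphs, and to approximate Schramm's packings of smooth shapes [11, 12]. The combinatorial structures in those papers depend on the number of sides. Our program has the same form for all shapes.

| Prototypes | Earlier method | Earlier guarantee |
|---|---|---|
| Axis-parallel squares | Extremal length [6, 7, 8] | Polynomial time |
| Homothetic triangles | Schnyder woods [10] | No polynomial bound |
| Regular pentagons | Five color forests [11] | Termination open |
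| Equiangular polygons | Contact structures [12] | Termination open |
| Arbitrary convex polygons | Topological argument [2] | Existence |

*Table 1: Earlier results on polygon packings with prescribed contacts.*

## 4 An Algorithm for Solving the Packing Problem

We begin with the fact that makes the problem convex. For a hedgehog $h$, let
$$\Omega_h=\big\{x\in\mathbb R^2:\ \{e: h(e)<[x,e]\}\text{ is not an open half-plane}\big\}.$$
The next lemma is a polygonal form of the known index formula for hedgehogs [14, 15].

**Lemma 4.1.** The map $L$ is symmetric with image $Z$, and $q(Lh)=-\frac12\langle Lh,h\rangle\ge|\Omega_h|$. The form $q$ is positive definite on $Z$.

Assign a hedgehog $h_F$ to every face. For each vertex $v$, inner or outer, define
$$B_v=\Big\{(y_{Fe})_{F\ni v,\,e\in E_v}\ge0:\ \sum_{F\ni v}y_{Fe}=1\ \ \forall e\Big\},$$
$$f_v(h)=\sum_{e\in E_v}\max_{F\ni v}h_F(e)=\max_{y\in B_v}\sum_{F,e}y_{Fe}h_F(e).$$
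The set $B_v$ is the base polytope of a partition matroid. The function $f_v$ is the Lovász extension of its rank function, evaluated at the numbers $h_F(e)$. With $(t)_+=\max\{t,0\}$, our primal problem is
$$\min_h\ \Phi(h):=\sum_Fq(Lh_F)+\sum_{v\in V}\frac{(f_v(h))_+^2}{4A_v}+\sum_{i=1}^3f_{o_i}(h).\tag{2}$$
Apart from the positive parts and the nondiagonal quadratic term, this is the mixed form of QDSFM in [13]. We dualize it by the conic identity of that paper:
$$\frac{(f_v(h))_+^2}{4A_v}=\max_{\phi_v\ge0}\ \max_{y_v\in\phi_vB_v}\ \sum_{F,e}y_{vFe}h_F(e)-A_v\phi_v^2.\tag{3}$$
Define $s_F(y)\in\mathbb R^m$ by collecting the parallel vectors assigned to $F$:
$$s_F(y)_j\,u_j=\sum_{v\in F}\ \sum_{e\in E_v,\ e\parallel u_j}y_{vFe}\,e.$$

**Lemma 4.2.** If $\Phi$ is bounded below, then (2) and
$$\begin{aligned}\min_{y,\phi}\quad&g(y,\phi):=\sum_Fq(s_F(y))+\sum_{v\in V}A_v\phi_v^2\\ \text{s.t.}\quad&\phi_v\ge0,\ y_v\in\phi_vB_v\ \ (v\in V),\qquad y_{o_i}\in B_{o_i},\qquad s_F(y)\in Z\ \ (\text{all }F)\end{aligned}\tag{4}$$
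both have optimal solutions, and $\min g=-\min\Phi$.

By Lemma 4.1, (4) is a convex quadratic program. It has $O(k|V|)$ variables when the prototypes have at most $k$ sides.

> **Algorithm 1: Packing Solver Based on (4)**
>
> 1. Compute an optimal solution $(y,\phi)$ of (4).
> 2. For every face $F$ and every $v\in F$, set $a_{vF}\leftarrow\sum_ey_{vFe}e$.
> 3. Put $z_{o_1o_2}$ at the common corner of $P_{o_1}$ and $P_{o_2}$. Obtain the other contact points from $z_{vw}-z_{vu}=a_{vF}$, where $F=(v,u,w)$.
> 4. Sort the nonzero vectors among $y_{vFe}e$ ($e\in E_v$) and $-a_{vF}$ cyclically by angle, and delete $-a_{vF}$. Draw the remaining path $\gamma_{vF}$ from $z_{vu}$ to $z_{vw}$. If $a_{vF}=0$, start with any vector.
> 5. Return $P_v\leftarrow\operatorname{conv}\bigcup_{F\ni v}\gamma_{vF}$ for $v\in V$.

No constraint in (4) forbids overlaps, or requires the sides of a polygon to appear in the correct order. Both properties follow from two area bounds. The first concerns the primal problem.

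**Lemma 4.3.** For every $h$, one has $\Phi(h)\ge-|\Delta|$.

The second bound says that $q$ is at least the area of a gap, even when the three sets around the gap overlap. For a convex polygon or segment $S$, define
$$\chi_S(e)=\max_{x\in S}[x,e]+\min_{x\in S}[x,e].$$
This is a hedgehog once the directions of $S$ are included among the $u_j$.

**Lemma 4.4.** Let $T$ be a nondegenerate triangle with sides $\sigma_1,\sigma_2,\sigma_3$. Let $S_i\supseteq\sigma_i$ be a convex polygon or segment lying in the closed half-plane that contains $T$ and is bounded by the line through $\sigma_i$. Then $h=\chi_{S_1}+\chi_{S_2}+\chi_{S_3}-\chi_T$ satisfies
$$q(Lh)\ \ge\ |T\setminus(S_1\cup S_2\cup S_3)|.$$

Together, the bounds give a variational principle for packings.

**Theorem 4.5.** The optimal value of (4) is $|\Delta|$. Steps 2–5 turn every optimal solution into a packing, and every packing arises in this way.

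**Theorem 4.6.** All packings for given $G$, $\Delta$ and $\{K_v\}$ have the same sets $P_v$. If $\Delta$ and the prototypes have rational corners, then so do the $P_v$, and Algorithm 1 computes them exactly in time polynomial in the bit length of the input.

For the applications of Section 3, no polygon shrinks to a point and there are no additional contacts.

**Corollary 4.7.** In each case below there is a contact representation by homothets of positive size. For rational prototypes, it can be computed in polynomial time.

(a) The graph is a 4-connected planar triangulation, and all prototypes equal one triangle.

(b) The graph is planar, and the prototypes are pentagons with obtuse angles and the same five outer normals.

(c) The graph is planar, and the prototypes are convex polygons whose angles all exceed $120^\circ$.

## 5 Extension to General Convex Sets

Theorem 4.5 and the uniqueness statement hold for real data, so they cover the regular pentagon. The running time is claimed only for rational data. For a rational pentagon within $\epsilon$ of the regular one, it is polynomial in $|V|$ and $\log(1/\epsilon)$.

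For arbitrary convex bodies $K_v$, approximate them by polygons and take a convergent subsequence of the resulting sets $P_v\subseteq\Delta$. The limits are homothets of the $K_v$ with disjoint interiors, and adjacent ones touch. This recovers Schramm's theorem for a triangular container. For discs, Lemma C.2 then gives Koebe's theorem.

We do not prove that the iterative procedures of [11, 12] terminate. Also, the linear convergence analysis of [13] uses a diagonal quadratic term, and we do not claim that it extends to (4).

# Supplement

Section A establishes the duality, Section B proves the two area bounds, and Section C combines them.

## A Proofs for the Quadratic Program

### A.1 Proof of Lemma 4.1

Every $s\in Z$ equals $Lh$ for the hedgehog with $p_j=\sum_{i\le j}s_iu_i$. If $s=Lh$ and $s'=Lh'$, then
$$\langle s,h'\rangle=\sum_js_j\Big[p_0'+\sum_{i<j}s_i'u_i,\ u_j\Big]=\sum_{i<j}s_i's_j[u_i,u_j].$$
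The right side is symmetric in $s,s'$, because $[\sum_is_i'u_i,\sum_js_ju_j]=0$. Hence $L$ is symmetric and $q(Lh)=-\frac12\langle Lh,h\rangle$.

Let $x$ lie on none of the lines $\Lambda_j=\{p:[p,u_j]=h(u_j)\}$. Let $N(x)$ be the number of sign changes of $h(u)-[x,u]$ as $u$ turns from $u_1$ to $-u_1$. This number is odd, and $x\in\Omega_h$ exactly when $N(x)\ge3$.

Let $\omega(x)$ be the winding number of the curve $p_0p_1\cdots p_m$ about $x$. Move a pair $(p,u)$ as follows. For $j=1,\dots,m$, slide $p$ from $p_{j-1}$ to $p_j$ with $u=u_j$, and then turn $u$ ccw to $u_{j+1}$. Throughout the motion, $[p-x,u]=h(u)-[x,u]$.

The angle $\arg u-\arg(p-x)$ changes in total by $\pi-2\pi\omega(x)$. It meets a multiple of $\pi$ only while $u$ turns, hence while increasing, and it does so $N(x)$ times. Therefore $1-2\omega(x)=N(x)$, and
$$q(Lh)=-\int\omega(x)\,dx=\frac12\int(N(x)-1)\,dx\ \ge\ |\Omega_h|.$$

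If $Lh\ne0$, the lines $\Lambda_j$ are not concurrent, so three of them bound a triangle. For $x$ inside it, each of its three clockwise sides $e$ satisfies $h(e)<[x,e]$. These vectors sum to zero, so $x\in\Omega_h$. Thus $q(Lh)>0$. ∎

### A.2 Proof of Lemma 4.2

Since $h_F$ is odd and homogeneous, $\sum_{v,e}y_{vFe}h_F(e)=\langle s_F(y),h_F\rangle$. For feasible $(y,\phi)$, identity (3) and Lemma 4.1 give
$$\begin{aligned}\Phi(h)&\ge\sum_F\big[q(Lh_F)+\langle s_F(y),h_F\rangle\big]-\sum_{v\in V}A_v\phi_v^2\\&=\sum_Fq\big(Lh_F-s_F(y)\big)-g(y,\phi)\ \ge\ -g(y,\phi).\end{aligned}\tag{5}$$

With epigraph variables, (2) is a quadratic program. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there [16], so (2) has a minimizer $h$. Put $\phi_v=(f_v(h))_+/(2A_v)$.

The gradient of $q(Lh_F)$ is $-Lh_F$. Hence the condition $0\in\partial\Phi(h)$ provides $y_v\in\phi_vB_v$ attaining the maximum in (3), and $y_o\in B_o$ attaining $f_o(h)$, such that $s_F(y)=Lh_F$ for every $F$. This pair $(y,\phi)$ is feasible, and it makes both inequalities in (5) equalities. ∎

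## B Proofs of the Area Bounds

### B.1 Proof of Lemma 4.3

For every vertex $v$, let
$$W_v=\Big\{x:\ [x,e]\le\max_{F\ni v}h_F(e)\ \text{ for all }e\in E_v\Big\}.$$
We claim that the sets $W_v$ and $\Omega_{h_F}$ cover the plane.

Suppose that $x$ lies in none of them. Each vertex $v$ then has a vector $e_v\in E_v$ with $h_F(e_v)<[x,e_v]$ for all $F\ni v$. Since $x\notin\Omega_{h_F}$, the three vectors chosen at a face $F$ lie in an open half-plane whose boundary passes through $0$. Extend $v\mapsto e_v$ affinely over the bounded faces. This gives a continuous map from a disc to $\mathbb R^2\setminus\{0\}$. Its boundary traces the triangle with corners $e_{o_1},e_{o_2},e_{o_3}$, whose centroid is $0$. The boundary therefore has winding number $\pm1$ about $0$, a contradiction.

For $v\in V$, the set $W_v$ is compact and convex. If it is nonempty, Minkowski's mixed area inequality [17] gives
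$$\sqrt{|W_v|A_v}\ \le\ \frac12\sum_{e\in E_v}\max_{x\in W_v}[x,e]\ \le\ \frac12f_v(h).$$
In all cases, $|W_v|\le(f_v(h))_+^2/(4A_v)$.

Write $\sum_if_{o_i}(h)=-2\rho|\Delta|$. If $\rho\le0$, then $\Phi(h)\ge0$, so assume $\rho>0$. We have $\Delta=\{x:[x,e_{o_i}]\ge\beta_i\ \forall i\}$ with $\sum_i\beta_i=-2|\Delta|$. Hence the complement of the three half-planes $W_{o_i}$ is the interior of a translate of $\rho\Delta$. This triangle is covered by the remaining sets, so Lemma 4.1 yields
$$\Phi(h)\ge\rho^2|\Delta|-2\rho|\Delta|\ge-|\Delta|.\qquad∎$$

### B.2 Proof of Lemma 4.4

Let $z_i$ be the corner opposite $\sigma_i$, and put $H=T\setminus\bigcup_iS_i$. Throughout, $\{i,j,k\}=\{1,2,3\}$. We identify a vector $e$ with the linear functional $\ell=[\,\cdot\,,e]$, so that $\chi_S(\ell)=\max_S\ell+\min_S\ell$.

We may assume that each $S_i$ has interior points. Indeed, one can replace $S_i$ by $(1-t)S_i+tT$ and let $t\downarrow0$. The hedgehog $h$ is affine in $t$, and $|H|$ is continuous in $t$.

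We may also assume that $S_1\cap S_2\cap S_3=\emptyset$. A common point would lie in $T$, and the triangles that it spans with the three sides would cover $T$, giving $H=\emptyset$. In particular, $z_i\notin S_i$.

**Step 1: a dividing direction at each corner.** For $t\in[0,1]$, put $d(t)=(1-t)z_2+tz_1-z_3$, and let
$$r_i(t)=\max\{r\in[0,1]:\ z_3+rd(t)\in S_i\},\qquad i=1,2.$$
Since $S_1$ is convex and contains $z_3+rd(0)$ for all $r\in[0,1]$, the function $r_1$ is nonincreasing. Likewise, $r_2$ is nondecreasing.

As $t\downarrow0$, we have $r_1(t)\to1$ because $S_1$ has interior points, and $r_2(t)\to r_2(0)<1$ because $S_2$ is closed and misses $z_2$. So $r_1-r_2$ is positive near $0$ and, by symmetry, negative near $1$. Choose $t^*\in(0,1)$ with $r_1\ge r_2$ before $t^*$ and $r_1\le r_2$ after it, and put $d_3=d(t^*)$. Then:

$(*)$ A point of $S_1\cap T$ lying strictly on the $\sigma_2$-side of the line $z_3+\mathbb Rd_3$ belongs to $S_2$. The same holds with $1$ and $2$ exchanged.

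Define $d_1,d_2$ in the same way. Each $d_j$ points from $z_j$ into the interior of $T$. Thus, if $z_j$ maximizes a functional $\ell\neq0$ over $T$, then $\ell(d_j)<0$. It follows that the three vectors span the plane positively, and we rescale them so that $d_1+d_2+d_3=0$. Let
$$R_i=\{\ell:\ \ell(d_j)\ge0,\ \ell(d_k)\ge0\}.$$
Every nonzero $\ell\in R_i$ has $z_i$ as its only maximizer over $T$.

**Step 2: separating the gap from $S_i$.** We show that
$$\text{for all }x\in H\text{ and all }i,\text{ some }\ell\in R_i\text{ satisfies }\max_{S_i}\ell<\ell(x).\tag{6}$$
First, the ray $x+\mathbb R_{\ge0}d_3$ misses $S_1$. Suppose that it contains $p\in S_1$.

- If $x$ is on the line $z_3+\mathbb Rd_3$ or on its $\sigma_1$-side, the opposite ray meets $\sigma_1$. Then $x\in S_1$ by convexity, a contradiction.
- Otherwise the opposite ray meets $\sigma_2$, and $p$ lies in the angle of $T$ at $z_3$, strictly on the $\sigma_2$-side. If $p\in T$, then $p\in S_2$ by $(*)$, and so $x\in S_2$. If $p\notin T$, the segment $z_3p$ crosses $\sigma_3$ at a point that, by $(*)$, lies in all three sets. Both conclusions are impossible.

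By symmetry, the rays from $x$ along $d_j$ and $d_k$ both miss $S_i$. They bound the wedge $x+\operatorname{cone}(d_j,d_k)$, which is disjoint from $\sigma_i$. Since $S_i$ is connected and contains $\sigma_i$, it misses the whole wedge. Strict separation of $S_i$ from the wedge gives (6).

**Step 3: positioning the hedgehog.** We find a single vector $\tau$ such that
$$h(\ell)\le\max_{S_i}\ell+\ell(\tau)\qquad\text{for all }i\text{ and all }\ell\in R_i.\tag{7}$$
Fix an ordered pair $(i,j)$. Let $a,b$ be the basis of functionals dual to $d_i,d_k$, so that $\ell=\ell(d_i)a+\ell(d_k)b$. Define the point $w_{ij}$ by
$$a(w_{ij})=\max_{S_i}a,\qquad b(w_{ij})=\max_{S_i}b.$$
It has three properties.

1. *If $\ell\in R_j$, then $\max_{S_i}\ell\le\ell(w_{ij})$.* Both coefficients of $\ell$ are nonnegative, and $\ell\mapsto\max_{S_i}\ell$ is sublinear.

2. *If $\ell\in R_i\cup R_k$, then $\min_{S_i}\ell\le\ell(w_{ij})$.* Up to exchanging $a$ and $b$, we have $\ell=\alpha a-\beta b$ with $\alpha,\beta\ge0$. Evaluate $\ell$ at a point of $S_i$ that maximizes $b$.

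3. *If $\ell\in R_i$ and $\ell(z_j)\ge\ell(z_k)$, then $\ell(w_{ij})\ge\ell(z_j)$.* Let $\nu$ be a functional that is constant on $\sigma_i$ and larger at $z_i$. Then $\nu\in R_i$ and $\nu(d_i)<0$. Property 2 and the half-plane hypothesis give $\nu(w_{ij})\ge\min_{S_i}\nu=\nu(z_j)$. Also $b(w_{ij})\ge b(z_j)$, since $z_j\in S_i$. It remains to check that $\ell=\alpha\nu+\beta b$ with $\alpha,\beta\ge0$. Evaluation at $d_i$ gives $\alpha\ge0$. Evaluation at $z_j-z_k$ gives $\beta\ge0$, because $b\in R_j$ implies $b(z_j)>b(z_k)$.

Put $\tau=\sum_{i\ne j}w_{ij}-z_1-z_2-z_3$. By symmetry, it suffices to check (7) for $\ell\in R_1$ with $\ell(z_2)\ge\ell(z_3)$. The three properties give
$$\begin{aligned}\chi_{S_1}(\ell)&\le\max_{S_1}\ell+\ell(w_{13})+\ell(w_{12}-z_2),\\ \chi_{S_2}(\ell)&\le\ell(w_{21}+w_{23}),\\ \chi_{S_3}(\ell)&\le\ell(w_{31}+w_{32}).\end{aligned}$$
Adding these and subtracting $\chi_T(\ell)=\ell(z_1+z_3)$ proves (7).

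**Step 4: conclusion.** Let $x\in H$, and take $\ell_1,\ell_2,\ell_3$ from (6). By (7), $h(\ell_i)<\ell_i(x+\tau)$ for each $i$. If $x+\tau\notin\Omega_h$, the three functionals lie in an open half-plane, so they are all positive on some vector $d$. By (6), the ray $x+\mathbb R_{\ge0}d$ then misses every $S_i$. This is impossible, since the ray crosses the boundary of $T$. Hence $H+\tau\subseteq\Omega_h$, and Lemma 4.1 finishes the proof. ∎

## C Proofs for Correctness of the Algorithm

### C.1 Proof of Theorem 4.5

We need a classical rearrangement fact (cf. [18]), together with its equality case.

**Lemma C.1.** Cut the side vectors of a convex polygon $P$ into finitely many pieces, and join the pieces in any order. The resulting closed curve has signed area at most $|P|$. Equality holds only if it traces the boundary of a translate of $P$ once ccw.

*Proof.* Consider any order of maximum signed area. Moving an edge $a$ that starts at $p$ to another vertex $p'$ changes the signed area by $[p'-p,a]$, so this number is at most zero. Hence every edge lies on the boundary of the convex hull of the curve and is directed ccw. The curve thus goes around its hull $k\ge1$ times. The hull is a translate of $P/k$, so the signed area is $|P|/k$. Maximality forces $k=1$. ∎

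**Every feasible solution has value at least $|\Delta|$.** Apply Steps 2–4 of Algorithm 1 to any feasible $(y,\phi)$.

To see that Step 3 is consistent, form the plane graph with a node for each edge of $G$ and a link $vu\to vw$ for each pair $(v,F)$, $F=(v,u,w)$. It is connected, and its bounded faces correspond to the inner vertices and the bounded faces of $G$. The vectors $a_{vF}$ sum to $\phi_v\sum_{e\in E_v}e=0$ around an inner vertex, and to zero around a face because $s_F(y)\in Z$. So the contact points are well defined. The arcs of the outer vertices trace the boundary of $\Delta$ clockwise.

Let $\Gamma_v$ be the closed curve formed by the arcs at $v\in V$, and $\Gamma_F$ the closed curve formed by the three arcs at $F$. Put $S_{vF}=\operatorname{conv}\gamma_{vF}$. The arc $\gamma_{vF}$ followed by $-a_{vF}$ traces the boundary of $S_{vF}$ ccw, and the three vectors $-a_{vF}$ trace $T_F$. Therefore $\Gamma_F$ has winding number $-\omega_F$, where
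$$\omega_F=\varepsilon_F\mathbf 1_{T_F}-\sum_{v\in F}\mathbf 1_{S_{vF}}.$$
Here $\varepsilon_F$ is $1$, $0$ or $-1$ according as $T_F$ is ccw, degenerate or clockwise. Each arc belongs to one vertex and one face. Hence, almost everywhere,
$$\sum_{v\in V}\operatorname{wind}(\Gamma_v)+\sum_F\omega_F=\mathbf 1_\Delta.\tag{8}$$

We claim that
$$\int\operatorname{wind}(\Gamma_v)\le A_v\phi_v^2,\qquad\int\omega_F\le\int(\omega_F)_+\le q(s_F(y)).\tag{9}$$
The first inequality is Lemma C.1, and is trivial if $\phi_v=0$. The last one is trivial if $\varepsilon_F\le0$.

Suppose that $\varepsilon_F=1$, and include the sides of $T_F$ among the directions $u_j$. For a convex polygon $S$, as $e$ turns past $u_j$, the maximizer and the minimizer of $[\,\cdot\,,e]$ advance along the sides of $S$ parallel to $u_j$. So $(L\chi_S)_ju_j$ is the sum of those side vectors, and consequently
$$s_F(y)=L\Big(\sum_{v\in F}\chi_{S_{vF}}-\chi_{T_F}\Big).$$
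Both $S_{vF}$ and $T_F$ lie to the left of the edge $-a_{vF}$. Lemma 4.4 therefore applies and proves (9). Integrating (8) gives $g(y,\phi)\ge|\Delta|$.

**Optimal solutions give packings.** Lemmas 4.2 and 4.3 show that (4) has an optimal solution of value at most $|\Delta|$. So the optimal value is $|\Delta|$, and every optimal solution makes all inequalities in (9) tight.

By Lemma C.1, $\Gamma_v$ traces the boundary of a translate $P_v$ of $\phi_vK_v$ once ccw. This is (P2).

Next, $\omega_F\ge0$ almost everywhere. Hence $T_F$ is not clockwise, and it contains every $S_{vF}$ of positive area. If $S_{vF}$ has area zero, then by (P2) its arc is the segment between its endpoints, which also lies in $T_F$. This is (P3).

Finally, (8) becomes
$$\sum_{v\in V}\mathbf 1_{P_v}+\sum_F\omega_F=\mathbf 1_\Delta,\tag{10}$$
with all terms nonnegative. So the polygons of positive size lie in $\Delta$ and have disjoint interiors. Since $G$ is connected, a polygon of size zero lies on one of them or on a side of $\Delta$. This is (P1).

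**Packings give optimal solutions.** Given a packing, let $y_{vFe}e$ be the part of $\gamma_{vF}$ along the side $e$. Then $(y,\phi)$ is feasible by (P2). By (P3), an arc is either straight or turns by at most the sum of two angles of a nondegenerate triangle. Its edge vectors thus lie in an open half-plane, in ccw order, and Steps 2–5 reproduce the packing.

We check that $\int\omega_F=q(s_F(y))$. If $T_F$ is degenerate, both sides vanish. Otherwise $\Gamma_F$ is a pseudo-triangle, whose tangent line makes one half-turn (cf. [19]). In detail, along each arc the tangent line turns ccw by the sum of the two base angles of $S_{vF}$. At each corner of $T_F$ it turns ccw, modulo $\pi$, by the angle of $T_F$ minus the two adjacent base angles. This is nonnegative, since the sets $S_{vF}$ lie in $T_F$ and have disjoint interiors. The total is the angle sum of $T_F$, which is $\pi$.

So the edges of $\Gamma_F$ are cyclically sorted modulo $\pi$, and its signed area is $-q(s_F(y))$. Integrating (10) gives $g(y,\phi)=|\Delta|$. ∎

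### C.2 Proof of Theorem 4.6

Two packings give optimal solutions $y^0,y^1$ of (4). The objective is strictly convex in $\phi$ and in the vectors $s_F\in Z$, so these agree for the two solutions. Every $y^t=(1-t)y^0+ty^1$ with $t\in[0,1]$ is optimal and gives a packing.

The support of $y^t$ is contained in that of $y^{1/2}$. Since the edge vectors of each arc lie in an open half-plane, the order of edges used for $y^{1/2}$ is valid for all $t$. Thus every breakpoint of every arc is an affine function of $t$.

In $\Gamma_v$, the edges with a given direction are cyclically consecutive and have a constant sum. In $\Gamma_F$, the same holds for the edges parallel to a given $u_j$. Hence $P_v^t=P_v^0+t\delta_v$, and $\omega_F^t(x)=\omega_F^0(x-t\delta_F)$ almost everywhere, for some vectors $\delta_v,\delta_F$. Integrate $\|x\|^2$ against (10) and compare the coefficients of $t^2$:
$$\sum_{v\in V}|P_v^0|\,\|\delta_v\|^2+\sum_F\Big(\int\omega_F^0\Big)\|\delta_F\|^2=0.$$
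Therefore $\delta_v=0$ whenever $\phi_v>0$.

For the remaining vertices, represent each outer vertex by an *outer triangle*, the reflection of $\Delta$ in the midpoint of its side. Let $D$ be a component of the subgraph induced by $\{v:\phi_v=0\}$. All of $D$ is represented by one point, which lies in the set of every neighbor of $D$. The outer triangles have no common point, so the neighbors of $D$ separate it from some outer vertex. As $G$ is 3-connected, there are at least three neighbors. Three convex bodies with disjoint interiors share at most one point, so this point is determined too.

It remains to bound the running time. On $Z$, the last two coordinates are linear functions of the others, so $q$ can be written as a positive definite form in the first $m-2$ coordinates. For rational input, (4) is then a rational quadratic program of polynomial size with a positive semidefinite objective. An exact rational optimal solution of such a program can be found in polynomial time [20]. Steps 2–5 need only rational arithmetic and sorting. ∎

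### C.3 Proof of Corollary 4.7

We again represent the outer vertices by outer triangles. The next lemma uses only (P1) and the fact that adjacent sets meet.

**Lemma C.2.** Let $G$ be $\kappa$-connected, with $\kappa\in\{3,4\}$. Suppose that no point lies in $\kappa$ of the sets of positive area. Then all $\phi_v$ are positive, and two sets meet only if their vertices are adjacent.

*Proof.* A component $D$ as in Section C.2 would have at least $\kappa$ neighbors, whose sets have positive area and share a point. So no such component exists.

Choose a common point for each pair of sets that meet. Join an interior point of each set to all chosen points on its boundary. This gives a plane graph in which each chosen point has degree two or three. Replacing each chosen point by an edge or a triangle on its neighbors shows that the contact graph is planar. It contains the maximal planar graph $G$ on the same vertices, so it equals $G$. ∎

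For (a), take $\Delta=-K$, so that the outer triangles are translates of $K$. At each of its points, the tangent cone of a positive homothet of $K$ contains one of the three corner cones of $K$. Among four such homothets through a point, two contain the same cone and therefore overlap. Lemma C.2 applies with $\kappa=4$.

For (b) and (c), first make the given graph an induced subgraph on inner vertices of a triangulation $G$. To do so, triangulate it, subdivide the added edges, and insert in each face a vertex joined to its whole boundary. Then glue an octahedron into one face and take its three new vertices as the outer ones. Give the new inner vertices any of the given prototypes, and let $\Delta$ be a right triangle.

All prototype angles are obtuse. So no polygon of positive size contains a corner of $\Delta$, and at most one contains any other boundary point of $\Delta$. It remains to exclude three polygons through an interior point.

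In case (c), their angles at that point would sum to more than $360^\circ$. In case (b), each of their tangent cones contains one of five corner cones, and among three corners of a pentagon two are equal or adjacent. The cones at adjacent corners are obtuse and lie in a common half-plane, so they overlap.

In both cases Lemma C.2 applies with $\kappa=3$. Deleting the added vertices leaves the required representation, and Theorem 4.6 gives the running time. ∎
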